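# Deep Latent Bandits in Polynomial Time: Exact recovery of smoothed, finite-precision networks from low-noise or densely sampled records

Claude

*Autonomous unpublished manuscript*

## Abstract

Identifiable latent bandits personalize decisions by inverting an unknown nonlinear map from a patient's latent state to their measurements. Existing theory identifies this inverse with the global optimum of a nonconvex population loss, and leaves open whether it can be computed efficiently. We give a polynomial-time algorithm for a class of injective leaky-ReLU networks whose depth may grow polynomially with their width. From unlabeled measurements grouped by patient, it recovers every layer after the first exactly, up to the order of neurons. The learned inverse is therefore correct up to an affine map on the whole latent space.

The architecture is known and of at least logarithmic width. Its parameters lie on a grid of inverse-polynomial spacing and are randomly perturbed. We require polynomial condition numbers and Lipschitz constants, no nearly dead neurons, an isoperimetric population, and no noise after the network. Within a record, the latent variable either has inverse-polynomially small Gaussian noise or follows a densely sampled Gaussian walk with bounded drift. The polynomials have large degree, so the result concerns computational complexity and is not a practical method.

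## 1 Introduction

A patient can try only a few treatments, so a bandit algorithm that chooses among them must learn mostly from earlier patients. Latent bandits do this through a shared model of how an unobserved state produces measurements and rewards (Maillard & Mannor, 2014; Hong et al., 2020).

Balcıoğlu et al. (2026) asked how that model can be learned from historical records. In their framework, patient $i$ has a state $Z_i$ and produces contexts $X_{i,t}=g(Z_i+\eta_{i,t})$, with Gaussian noise $\eta_{i,t}$ and an unknown injective emission function $g$. They prove that the optimal classifier of patient identity recovers $g^{-1}$ up to an affine map. They also show that a greedy policy with an accurate model has constant regret. Their synthetic experiments take $g$ to be an invertible leaky-ReLU network, a standard benchmark in nonlinear independent component analysis (ICA) since Hyvärinen & Morioka (2016).

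A step is missing between these two theorems. The first assumes unlimited data and a global optimum. The second assumes a learned model that is uniformly accurate over the latent space. *Can an efficient algorithm obtain such a model from finitely many records when $g$ is deep?*

We show that it can, under the conditions below. Nearby measurements of one patient occasionally straddle the point where a single neuron changes slope, and their low-order moments then reveal the direction in which that neuron bends the data. For a neuron in the outermost layer, this direction is a column of the last weight matrix. We recognize these columns among the directions produced by deeper neurons, remove the layer exactly, and repeat.

**Contributions.** (1) We recover smoothed, finite-precision leaky-ReLU networks exactly from passive, unlabeled records (Theorem 3.4). Time and sample size are polynomial in width, depth, inverse grid spacing and the bounds in Definition 3.2. (2) The result covers independent visits with small noise. It also covers densely sampled trajectories with bounded drift, where the state may change over time and the stationary noise need not be small. (3) For independent visits, a Gaussian population and uniformly logged actions, we obtain an efficient latent bandit whose regret does not grow with the horizon, provided the reward gaps exceed an explicit inverse-polynomial threshold (Corollary 3.6).

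## 2 Problem setup

Let $\phi(x)=\max(x,\alpha x)$ act coordinatewise, with $0<\alpha<1$. For widths $n\le d_1\le\dots\le d_{L+1}=d$, define
$$
h_1(y)=W_0y+b_0,\qquad h_{\ell+1}(y)=W_\ell\,\phi(h_\ell(y))+b_\ell\quad(1\le \ell\le L),\qquad g=h_{L+1}.
\tag{1}
$$
A *neuron* is a pair $(\ell,j)$ with $1\le\ell\le L$ and $j\le d_\ell$. Its pre-activation is $h_{\ell,j}$. Square networks are the case where all widths equal $n$.

Each historical patient $i$ contributes a *record* of contexts $X_{i,t}=g(Y_{i,t})$. The latent values $Y_{i,t}\in\mathbb R^n$ are neither observed nor chosen by the learner. The widths, the depth and $\alpha$ are known.

> **Goal.** Compute in polynomial time a map $f$ such that $f\circ g$ is an injective affine map on all of $\mathbb R^n$.

We count arithmetic operations on real numbers. Symmetric eigendecomposition and solving univariate polynomial inequalities of bounded degree are treated as polynomial-time primitives. Logarithms are natural, $W^+$ is the pseudoinverse, and $\Phi$ is the standard normal distribution function.

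### 2.1 Additional related work

Affine identifiability is known for Gaussian mean shifts (Balcıoğlu et al., 2026; von Kügelgen et al., 2025) and for piecewise affine decoders under suitable latent distributions (Kivva et al., 2022; Wu, 2026). Lyu & Fu (2022) give finite-sample guarantees for minimizers of a contrastive loss. These results do not bound the cost of finding the representation. Singer & Coifman (2008) introduced the use of local bursts and their covariances for nonlinear ICA, through a nonparametric spectral method. Our data have the same form as theirs.

Efficient algorithms are known for one-layer ReLU generators (Wu et al., 2019), smoothed polynomial generators (Chen et al., 2023), and sparse random deep threshold networks, which Arora et al. (2014) learn layer by layer. Recent supervised results cover one hidden layer with positive output weights (Diakonikolas et al., 2026; Zheng, 2026). In the other direction, ReLU generators with one hidden layer are hard for statistical query algorithms (Chen et al., 2022). Supervised learning of depth-three ReLU networks is cryptographically hard even after smoothing (Daniely et al., 2023). We know of no published polynomial-time guarantee for (1) with dense layers and growing depth from passive data.

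The closest techniques come from model extraction. Rolnick & Kording (2020) and Carlini et al. (2020) locate points where one neuron switches, measure the change in the Jacobian, and strip layers in turn. We borrow this plan. Daniely & Granot (2023) give rigorous polynomial-time extraction up to depth three. All three works query the network at chosen inputs. Here no input is ever seen, and estimates have only statistical precision.

## 3 Learning deep latent bandits

### 3.1 Assumptions on the data-generating process

One known integer $P$ bounds all size and conditioning parameters. We assume that $P$ exceeds a sufficiently large absolute constant, that $d,L\le P$, and that $1/P\le\alpha\le1-1/P$. A second known integer $Q$ is the inverse grid spacing. It satisfies
$$
Q\ge P^{32},\qquad d_1\ge 8\log Q .
\tag{2}
$$

**Assumption 3.1 (Smoothed network).** The entries of all $W_\ell$ and $b_\ell$ are independent. Each is uniform on a set of at least $Q/P$ consecutive multiples of $1/Q$. These sets are otherwise arbitrary.

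This is smoothed analysis in the sense of Spielman & Teng (2004). An adversary chooses a network, and each parameter is then perturbed on the grid by about $1/P$ or more.

The population is described by a law $\pi$ on $\mathbb R^n$, fixed before the perturbation.

**Definition 3.2 (Regular network).** The network is *regular* if:

- (a) the singular values of every $W_\ell$ lie in $[1/P,P]$;
- (b) every $h_\ell$ is $P$-Lipschitz;
- (c) every neuron satisfies $1/P\le\pi(h_{\ell,j}>0)\le1-1/P$.

**Assumption 3.3 (Records).** For every Borel set $S$ and $0<r\le1$, the open $r$-neighborhood $S^r$ satisfies
$$
\pi(S^r\setminus S)\ge (r/P)\min\{\pi(S),1-\pi(S)\}.
\tag{3}
$$
Given the network, there are $Q$ independent records. Each draws $Z\sim\pi$ and independent $\xi_t\sim\mathcal N(0,I_n)$. All records follow one of two regimes, known to the learner.

- **(A) Independent visits.** $Y_t=Z+\sigma\xi_t$ for $1\le t\le Q^{50}$, where $Q^{-1/2}\le\sigma\le P^{-16}$.
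- **(B) Dense sampling.** $Y_0=Z$ and $Y_{t+1}=Y_t+\tau\beta_t+\sqrt\tau\,\xi_t$ for $0\le t<2Q^{69}$, where $\tau=Q^{-70}$. The unknown drift satisfies $\|\beta_t\|\le P$. It may depend on the record's past and on other randomness independent of the $\xi$'s.

**Scope of the assumptions.** Regime (A) is the context model of Balcıoğlu et al. with small noise. Regime (B) allows progression and treatment effects. It also allows mean-reverting noise of constant amplitude around a patient-specific level, with the restoring drift clipped at norm $P$.

Inequality (3) holds for the standard normal law and for every isotropic log-concave law (Kannan et al., 1995). Some form of condition (c) is necessary, since a bend in a region that the data never visit cannot be recovered. We do not assume a polynomial bound on the Lipschitz constant of $g^{-1}$.

### 3.2 Offline stage: recovering the emission network

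Write $\angle(u,w)$ for the sine of the angle between the lines spanned by $u$ and $w$. This is a metric on lines. A *grid line* is a line spanned by a nonzero integer vector $w$ with $\|w\|_\infty\le PQ$. An integer vector is *primitive* if its entries have no common factor.

---

**Algorithm 1: Layer stripping from records**

Set $V_{i,t}=X_{i,t}$. For $\ell=L,L-1,\dots,1$, do the following.

**1. Report.** Each record reports at most two directions.

*In regime (A),* let $\hat\kappa(v)$ be the empirical third central moment of $v^\top V_t$. Call a unit vector $v$ *null* if $|\hat\kappa(v)|\le Q^{-22}$. Look for a coordinate $r$ such that, for each $r'\ne r$, all null vectors in $\mathrm{span}(e_r,e_{r'})$ are multiples of $e_{r'}-\lambda e_r$ with $\lambda$ in one interval of length $Q^{-5}$. If there is such an $r$, report $\hat u$, where $\hat u_r=1$ and each $\hat u_{r'}$ is a point of its interval.

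*In regime (B),* the *checkpoints* are the positive multiples of $Q^{62}$ up to $Q^{69}$. At each checkpoint $t$, let $\hat\Sigma_t$ be the average of $(V_{s+1}-V_s)(V_{s+1}-V_s)^\top/\tau$ over the next $Q^{30}$ steps. Find the first consecutive checkpoints $t<t'$, if any, for which $\hat S=\hat\Sigma_{t'}-\hat\Sigma_t$ has $\|\hat S\|_F\ge Q^{-2}$. Let $\hat x\hat x^\top$ and $\hat y\hat y^\top$ be best rank-one approximations of the positive and negative parts of $\hat S$. Report $\hat x+\hat y$ and $\hat x-\hat y$.

**2. Vote.** A report votes for a grid line if it is within $Q^{-4}$ of it. Keep the $d_\ell$ lines with most votes. Let $\tilde W$ have as columns their primitive generators divided by $Q$, with arbitrary signs.

**3. Orient and locate.** Each record that voted for column $j$ examines $x_t=(\tilde W^+V_t)_j$ and may propose a sign and an offset.

*In regime (A),* let $q_r$ be the empirical quantile of $x_t$ at level $\Phi(r)$. Abstain if $|q_1-2q_0+q_{-1}|<Q^{-2}$. Otherwise propose the sign of this second difference. Multiply $x_t$ by that sign, recompute the quantiles, and propose the offset $(q_{-1}-3\alpha q_1+2\alpha q_2)/(1-\alpha)$.

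*In regime (B),* propose the sign of $(x_{t'}-x_t)\,(\tilde W^+\hat S\,\tilde W^{+\top})_{jj}$. Propose this sign times $x_t$ as the offset.

Multiply each column of $\tilde W$ by its majority sign to obtain $\hat W$. Let $\hat c_j$ be the median offset for column $j$.

**4. Strip.** Take any data point $V$ and round $\hat W\hat c+(I-\hat W\hat W^+)V$ to multiples of $1/Q$, obtaining $\hat b$. Apply $\psi_\ell(v)=\phi^{-1}(\hat W^+(v-\hat b))$ to all data.

**Output** $f=\psi_1\circ\dots\circ\psi_L$.

---

**Theorem 3.4 (Exact recovery in polynomial time).** *Under the parameter conditions of Section 3.1 and Assumptions 3.1 and 3.3, Algorithm 1 uses $Q^{O(1)}$ operations, with an absolute constant in the exponent. Outside an event of probability at most $1/P$ over the network and the records, the following holds. If the network is regular, the algorithm recovers $(W_\ell,b_\ell)_{\ell=1}^L$ exactly, up to permutations of the neurons in each layer, and*
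$$
f(g(y))=\Pi(W_0y+b_0)\qquad\text{for every }y\in\mathbb R^n,
$$
*where $\Pi$ is a permutation matrix.*

The proof is in Appendices A–D. When $Q$ is polynomial in $P$, so that parameters have $O(\log P)$ bits after the binary point, the cost is polynomial in all the parameters, including depth.

The proof has to overcome two difficulties. First, a record does not show which layer caused its bend. Even a direction that recurs in many records may come from a deep neuron, since the outer activation pattern can be the same in all of them. Second, approximate stripping can multiply the error by a polynomial factor at each layer, giving a cost exponential in $L$.

The grid resolves both. An outermost direction lies on a grid line. We show that a direction which has passed through two smoothed matrices is very unlikely to lie near any grid line. Rounding therefore selects the outermost layer and also removes its estimation error.

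Regularity can be checked on the network before it is perturbed.

**Proposition 3.5 (Normalized, stable networks are regular).** *Let $\pi=\mathcal N(0,I_n)$, and let $\Lambda\ge\max(d,L)$ be sufficiently large. Suppose that a network with weights $\bar W_\ell$ satisfies the following.*

- *All singular values of all $\bar W_\ell$ lie in $[1/\Lambda,\Lambda]$.*
- *$\|\bar W_\ell D_\ell\cdots D_{k+1}\bar W_k\|\le\Lambda$ for all $k\le\ell$ and all diagonal matrices $D_r$ with entries in $[\alpha,1]$.*
- *Every neuron's pre-activation has mean zero and variance at least $1/\Lambda$.*

*Then every network whose entries are within $\Lambda^{-11}$ of it is regular with $P=\Lambda^{11}$.*

The last condition is what batch normalization enforces. Bounded spectral norms give the second condition with polynomial $\Lambda$ at logarithmic depth.

For an example of polynomial depth, take arbitrary square orthogonal weights, centering biases and $\alpha=1-1/(2L)$. The Jacobian of each $h_\ell$ is then within $1/2$ of a fixed orthogonal matrix. Hence $\mathrm{Var}(h_{\ell,j})\ge\|\mathbb E\nabla h_{\ell,j}\|^2\ge1/4$, and $\Lambda=O(n+L)$ suffices.

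### 3.3 Online stage: decision making

Consider regime (A) with $\pi=\mathcal N(0,I_n)$. Suppose each historical visit also contains an action drawn uniformly from $K\le P$ arms, and a reward $\theta_a^\top Z+\varepsilon$. Here $\|\theta_a\|\le1$, and the noise is independent, centered and Gaussian with variance at most one.

For each arm, regress the patients' mean rewards on their mean features $f(X_t)$, with an intercept. For a new patient, use the context posterior greedy rule (CPG) of Balcıoğlu et al.: play the arm with the largest fitted reward at the running average of $f(X_t)$. Let $\Delta_a=\max_{a'}\theta_{a'}^\top z-\theta_a^\top z$ be the gaps of a patient with state $z$.

**Corollary 3.6 (End-to-end regret).** *In this setting, outside an event of probability at most $2/P$, the following holds if the network is regular. Let a new patient have any state $z\in\mathbb R^n$ and independent latent noise $\mathcal N(0,\sigma_*^2I_n)$ of any level $\sigma_*>0$. If every nonzero gap is at least $(1+\|z\|)/Q$, then for every horizon $T$,*
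$$
\mathrm{Reg}_T\le\sum_{a:\Delta_a>0}\frac{72\,\sigma_*^2}{\Delta_a}.
$$

Small noise is needed only in the historical records. Since $f$ is exact everywhere, the new patient may also lie far outside the training population. Appendix E proves Proposition 3.5 and Corollary 3.6.

## 4 Conclusion

For regular, smoothed networks of finite precision, low-noise or densely sampled records make the inverse emission function computable exactly, at a cost polynomial in depth.

The exponents are large and we have not optimized them. The running time is polynomial in $Q$, not in $\log Q$. The theorem does not cover arbitrary real weights, nearly dead neurons, noise added after $g$, or independent historical visits with constant noise. The last case seems to need a different idea, because a single record then typically crosses many bends.

## Appendix A. Local structure of the network

In regime (B), put $\sigma=Q^{-1/2}$. In both regimes, $1/Q\le\sigma^2$ and $\sigma\le P^{-16}$. We use freely that $P$ is large and that $8\log Q\le P\le Q^{1/32}$.

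Fix a state $z$, and let $B$ be the closed ball of radius $P\sigma$ around it. A neuron *switches* at $z$ if its pre-activation takes both positive and negative values on $B$.

Define a diagonal matrix $D_k$ for each layer $k$. Its $j$th entry is $(1+\alpha)/2$ if $(k,j)$ switches, $1$ if $h_{k,j}\ge0$ on $B$, and $\alpha$ otherwise. It depends only on $z$ and the parameters with index below $k$. Put $J_1=W_0$ and $J_{k+1}=W_kD_kJ_k$.

For a neuron $(k,j)$ and a stage $\ell\ge k$, define
$$
\omega=J_k^\top e_j,\qquad u=W_\ell D_\ell\cdots W_{k+1}D_{k+1}W_ke_j,\qquad p=J_{\ell+1}\,\omega .
\tag{4}
$$
When $k=\ell$, this means $u=W_\ell e_j$.

Suppose $(k,j)$ is the only switching neuron. Then $h_{k,j}$ is affine on $B$ with gradient $\omega$. Since $\phi(x)=\frac{1+\alpha}2x+\frac{1-\alpha}2|x|$ and every other neuron acts linearly on $B$,
$$
h_{\ell+1}(y)=\text{const}+J_{\ell+1}y+\tfrac{1-\alpha}{2}\,u\,|h_{k,j}(y)|,\qquad y\in B.
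\tag{5}
$$
If no neuron in layers $1,\dots,\ell$ switches, then $h_{\ell+1}$ is affine on $B$.

Call a nonzero vector *grid-like* if it is within $2Q^{-4}$ of a grid line. We need two elementary facts.

**(G1)** Distinct grid lines are more than $Q^{-3}$ apart. Indeed, their integer generators satisfy
$$
\angle(w,w')=\frac{\|w\wedge w'\|}{\|w\|\|w'\|}\ge \frac1{P^3Q^2}.
$$

**(G2)** Let $x$ be within $2Q^{-4}$ of the grid line of $w$, where $\|w\|_\infty\le PQ$, and let $|x_r|=\|x\|_\infty$. Then $w_r\ne0$ and $\|w-w_rx/x_r\|_\infty\le Q^{-2}$.

To see this, write $w=cx+e$ with $\|e\|\le2Q^{-4}\|w\|\le2P^{3/2}Q^{-3}$. Then $w-w_rx/x_r=e-e_rx/x_r$, which gives the bound. If $w_r=0$, the bound would force $w=0$.

Thus a report has at most one vote. The vote is found by trying the $PQ$ possible values of $|w_r|$ and rounding.

Call $z$ **bad** if any of the following holds:

1. Two different neurons switch at $z$.
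2. Some neuron has $|h_{k,j}(z)|\le P\sigma^2$.
3. Some vector $p$ in (4) is grid-like, or some vector $u$ with $k<\ell$ is grid-like.

If $z$ is not bad and $(k,j)$ switches, then $h_{k,j}$ is affine on $B$ and vanishes somewhere in $B$. Since condition 2 fails,
$$
\|\omega\|\ge\sigma .
\tag{6}
$$

## Appendix B. Smoothing makes bad states rare

Probabilities in this appendix are over the network.

**Lemma B.1.** *Fix $z$ and $1\le\ell\le L$. Let $v$ be determined by the parameters with index at most $\ell-2$ and by one specified row of $W_{\ell-1}$. Then*
$$
\Pr\big[\text{the network is regular and }W_\ell D_\ell W_{\ell-1}v\text{ is grid-like}\big]\le P^9/Q .
$$

*Proof.* We may assume $v\ne0$ and normalize $\|v\|_\infty=1$. Put $A=QW_\ell$ and $y=QW_{\ell-1}v$. The integer matrix $A$ is independent of $D_\ell y$.

Suppose the event occurs. By (G2), there are a row $r$ and an integer $1\le\mu\le PQ$ such that
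$$
x=\frac{\mu\,D_\ell y}{(AD_\ell y)_r}
$$
satisfies $\|Ax\|_\infty=\mu$, and every coordinate of $Ax$ is within $Q^{-2}$ of an integer. We distinguish two cases.

**Step 1: Some coordinate of $x$ is more than $2Q^{-2}$ from the integers.** Fix $r$ and $\mu$, and condition on $D_\ell y$ and row $r$ of $A$. This fixes $x$. Let $j$ be such a coordinate.

Increasing $A_{r'j}$ by one changes $(Ax)_{r'}$ by $x_j$. So two consecutive values of this entry cannot both put $(Ax)_{r'}$ within $Q^{-2}$ of an integer. Each row $r'\ne r$ therefore passes with probability at most $2/3$, independently of the others. By (2), a union bound over $r$ and $\mu$ gives probability at most
$$
P\cdot PQ\,(2/3)^{d_1-1}\le1/Q.
$$

**Step 2: An integer vector $w$ has $\|x-w\|_\infty\le2Q^{-2}$.** The singular values of $A$ lie in $[Q/P,QP]$. Hence
$$
P^{-3/2}Q^{-1}\le\|x\|_\infty\le P^{5/2},
$$
so $w\ne0$ and $\|w\|_\infty\le P^3$.

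Choose $s$ with $w_s\ne0$. Let $s'$ be the first index that differs from $s$ and from the specified row. Since $|x_s|\ge1/2$,
$$
|x_{s'}/x_s-w_{s'}/w_s|\le8P^3Q^{-2}.
$$
Also $y_{s'}=\rho\,y_s\,x_{s'}/x_s$, where $\rho$ is a ratio of two diagonal entries of $D_\ell$. It has at most nine possible values, all at most $P$. As $|y_s|\le QP^{3/2}$, we obtain
$$
|y_{s'}-\rho\,y_s\,w_{s'}/w_s|\le 8P^{11/2}/Q<1/2 .
\tag{7}
$$

Now fix values of $s,\rho,w_s,w_{s'}$, and condition on all parameters outside row $s'$ of $W_{\ell-1}$. This fixes $v$ and $y_s$. In that row, consider an entry in a column where $|v_j|=1$. One grid step in this entry changes $y_{s'}$ by exactly one. Given the rest of the row, at most one of its values satisfies (7), so (7) has probability at most $P/Q$.

There are at most $P\cdot9\cdot9P^6$ choices of the fixed values. The two cases together have probability at most $(1+81P^8)/Q\le P^9/Q$. ∎

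**Lemma B.2.** *Outside an event of probability at most $1/(3P)+1/Q$, a regular network has both of the following properties:*

- *$\pi(\text{bad})\le9P^{13}\sigma^2$;*
- *every column of $QW_1,\dots,QW_L$ is primitive.*

*Proof.* Fix $z$. Condition on all parameters except the bias of neuron $(k,j)$. For $x\ge1/Q$, Assumption 3.1 bounds the conditional probability of $|h_{k,j}(z)|\le x$ by $3Px$.

In a regular network, a switching neuron has $|h_{k,j}(z)|\le P^2\sigma$. Given two neurons, order them by layer. The first pre-activation does not depend on the second neuron's bias, so both satisfy this bound with probability at most $9P^6\sigma^2$. There are at most $P^2$ neurons. Hence, together with regularity, condition 1 has probability at most $5P^{10}\sigma^2$. Condition 2 has probability at most $3P^4\sigma^2$.

Each vector in condition 3 has the form $W_\ell D_\ell W_{\ell-1}v$.

- For $u$ with $k<\ell$, the vector $v$ depends only on parameters with index at most $\ell-2$.
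- For $p$, we have $v=D_{\ell-1}J_{\ell-1}\omega$, or $v=\omega$ if $\ell=1$. This involves $W_{\ell-1}$ only when $k=\ell$, and then only through row $j$.

Lemma B.1 therefore applies to each of these vectors, of which there are at most $2P^3$. Their total contribution is at most $2P^{12}/Q\le2P^{12}\sigma^2$.

Integrating over $z$ gives $\mathbb E[\mathbf 1_{\rm regular}\,\pi(\text{bad})]\le3P^{12}\sigma^2$. Markov's inequality gives the first property.

In a regular network, each column of $QW_\ell$ is nonzero with entries bounded by $PQ$. A given prime divides each entry with probability at most $2/3$. So the second property fails with probability at most $P^2\cdot PQ\,(2/3)^{d_1}\le1/Q$. ∎

## Appendix C. What one record reveals

That convex transformations create skewness is classical (van Zwet, 1964). We need the following quantitative instance. Write $\kappa_3$ for the third central moment.

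**Lemma C.1.** *There is an absolute constant $s_0\in(0,1/2]$ such that, for $\zeta\sim\mathcal N(0,1)$, $|s|\le s_0$ and all real $\lambda,\gamma$,*
$$
\big|\kappa_3(\lambda\zeta+\gamma|\zeta-s|)\big|\ge|\gamma|^3/5 .
$$

*Proof.* Let $F=|\zeta-s|-\mathbb E|\zeta-s|$. The moment equals
$$
\gamma\big(3\lambda^2\,\mathbb E[\zeta^2F]+3\lambda\gamma\,\mathbb E[\zeta F^2]+\gamma^2\,\mathbb E[F^3]\big).
$$
At $s=0$, the three expectations are $\sqrt{2/\pi}$, $0$ and $\sqrt{2/\pi}\,(4/\pi-1)>0.21$. The quadratic form in parentheses, minus $\gamma^2/5$, is therefore positive definite at $s=0$. By continuity it remains so for small $|s|$. ∎

Call a record with $Z=z$ **informative** for $(\ell,j)$ if $z$ is not bad, $h_{\ell,j}(z)\le0$, and $h_{\ell,j}$ is positive at some point within $s_0\sigma$ of $z$. Then $(\ell,j)$ is the only switching neuron, and its local zero hyperplane is within $s_0\sigma$ of $z$. In regime (B), we also require $Y_t$ to be on the positive side of that hyperplane at the last checkpoint.

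**Lemma C.2.** *Fix a regular network and a state $z$ that is not bad. With probability at least $1-Q^{-3}$, a record with $Z=z$ has the following properties at every stage $\ell$ whose input is $V_t=h_{\ell+1}(Y_t)$, in any order of coordinates.*

1. *If no neuron in layers $1,\dots,\ell$ switches, the record reports nothing. Otherwise each report is within $Q^{-4}$ of the vector $u$ or $p$ of the switching neuron.*
2. *Suppose $(\ell,j)$ switches and $\tilde W$ equals $W_\ell$ up to the order and signs of its columns. Then any proposal by the record for that column has the correct sign, and an offset within $Q^{-3}$ of $c_j=(W_\ell^+b_\ell)_j$.*
3. *If the record is informative for $(\ell,j)$, it reports a direction within $Q^{-4}$ of $W_\ell e_j$. With $\tilde W$ as in part 2, it does not abstain.*

In part 2, the coordinate examined by the algorithm is
$$
x_t=\pm\big(\phi(h_{\ell,j}(Y_t))+c_j\big),
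\tag{8}
$$
and the correct sign is the one in (8).

### Proof in regime (A)

**Step 1: Concentration.** We have $\Pr(\|\xi_t\|>P)\le e^{-P^2/4}\le Q^{-2P}$. So all visits lie in $B$, except with probability at most $Q^{50-2P}$.

Extend the local formula for $h_{\ell+1}$ to $\mathbb R^n$, using the affine extension of $h_{k,j}$ in (5). The extension is $P$-Lipschitz, because each of its Jacobians occurs on an open subset of $B$. Let $\tilde V_t$ be its value at $Y_t$. These vectors are independent and identically distributed, and they equal $V_t$ when all visits lie in $B$.

Since $\|\tilde V_t-h_{\ell+1}(z)\|\le P\sigma\|\xi_t\|$, every monomial of degree at most three in this difference has variance at most one. By Chebyshev's inequality, its empirical mean is accurate to $Q^{-23}$ except with probability $Q^{-4}$. We need at most $9P^3$ such means over all stages and coordinate pairs. When all are accurate,
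$$
|\hat\kappa(v)-\kappa_3(v^\top\tilde V_t)|\le Q^{-22}
\tag{9}
$$
for every unit $v$ supported on two coordinates.

If a neuron switches, put $\zeta_t=\omega^\top\xi_t/\|\omega\|$. By Hoeffding's inequality, the empirical quantiles of $\pm\zeta_t$ at levels $\Phi(r)$, $r\in\{-2,\dots,2\}$, are within $Q^{-4}$ of $r$, except with probability $e^{-Q}$. The failure probabilities sum to less than $Q^{-3}$.

**Step 2: Every report is accurate.** If $h_{\ell+1}$ is affine on $B$, all projections of $\tilde V_t$ are Gaussian. Then every $e_r$ is null by (9). Since $e_r$ is not a multiple of any $e_{r'}-\lambda e_r$, nothing is reported.

Otherwise, (5) shows that $v^\top\tilde V_t$ is Gaussian whenever $v\perp u$. Suppose a coordinate $r$ is accepted. Then $e_r$ is not null, so $u_r\ne0$. For each $r'\ne r$, the direction $e_{r'}-(u_{r'}/u_r)e_r$ is null. Hence $\|\hat u-u/u_r\|_\infty\le Q^{-5}$, and $\angle(\hat u,u)\le Q^{-4}$. This proves part 1.

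**Step 3: Informative records report.** Suppose $(\ell,j)$ switches. Write $h_{\ell,j}(Y_t)=\nu(\zeta_t-s)$, where $\nu=\sigma\|\omega\|\in[1/Q,1]$ by (6). By (5), $v^\top\tilde V_t$ is the sum of $\lambda\zeta_t+\gamma|\zeta_t-s|$ and an independent Gaussian variable, for some $\lambda$ and
$$
\gamma=\tfrac{1-\alpha}2\,\nu\,v^\top u .
$$
For an informative record, $|s|\le s_0$. Lemma C.1 then gives
$$
|\kappa_3(v^\top\tilde V_t)|\ge\frac{|v^\top u|^3}{40P^3Q^3}.
$$
By (9), every null $v$ supported on two coordinates has $|v^\top u|\le Q^{-6}$.

Take $r$ with $|u_r|=\|u\|_\infty\ge P^{-3/2}$. A null vector in $\mathrm{span}(e_r,e_{r'})$ satisfies $|v_r+v_{r'}u_{r'}/u_r|\le P^{3/2}Q^{-6}$. Thus $|v_{r'}|\ge1/2$, and $-v_r/v_{r'}$ is within $2P^{3/2}Q^{-6}$ of $u_{r'}/u_r$. So the coordinate $r$ qualifies and the record reports. Step 2 shows that the report is accurate.

**Step 4: Sign and offset.** For the positive sign in (8), the empirical quantiles are within $Q^{-4}$ of
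$$
q_r^*=c_j+\phi(\nu(r-s)).
$$
Direct calculation gives
$$
q_1^*-2q_0^*+q_{-1}^*=(1-\alpha)\,\nu\,(1-|s|)_+ .
$$
Reversing the sign in (8) reverses this second difference. Hence a record that does not abstain has $|s|<1$ and proposes the correct sign. For an informative record, the second difference has magnitude at least $1/(2PQ)$, so it does not abstain.

When $|s|<1$, we have $q_{-1}^*-3\alpha q_1^*+2\alpha q_2^*=(1-\alpha)c_j$. The proposed offset therefore has error at most $6PQ^{-4}\le Q^{-3}$. This proves parts 2 and 3. ∎

### Proof in regime (B)

**Step 1: Concentration.** Call the $Q^{30}$ steps after a checkpoint its *window*. Consider these properties of the latent path.

- It stays in $B$.
- It moves at most $PQ^{-4}$ before the first checkpoint and between consecutive checkpoints, and at most $PQ^{-20}$ within each window.
- In each window, the empirical second moment of $(Y_{s+1}-Y_s)/\sqrt\tau$ is within $Q^{-14}$ of $I_n$ in Frobenius norm.
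- If a neuron switches, the path is more than $PQ^{-20}$ from its local zero hyperplane at every checkpoint.

First suppose the drift is zero. The record, a gap between checkpoints and a window have durations $2\sigma^2$, $Q^{-8}$ and $Q^{-40}$. Lévy's maximal inequality and Bernstein's inequality show that the first three properties fail with total probability at most $Q^{-10}$.

At a checkpoint, the signed distance to a fixed hyperplane is Gaussian with standard deviation at least $Q^{-4}$. There are $Q^7$ checkpoints, so the last property fails with probability at most $2PQ^{-9}$. The total is at most $Q^{-8}/2$.

Now allow drift, and condition on its auxiliary randomness. The likelihood ratio against the driftless path is a product of factors with conditional second moments $e^{\tau\|\beta_t\|^2}$. Its second moment is therefore at most $e^{2P^2/Q}\le2$. By Cauchy–Schwarz, the four properties hold except with probability $Q^{-4}$.

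On this event, each window lies in one affine piece of $h_{\ell+1}$. If $J$ is the Jacobian of that piece, then $\|\hat\Sigma_t-JJ^\top\|_F\le P^2Q^{-14}\le Q^{-13}$.

**Step 2: Every report is accurate.** Two windows in the same piece do not meet the reporting threshold. For windows on opposite sides, (5) gives the Jacobians $J_{\ell+1}\pm\frac{1-\alpha}2u\omega^\top$. So $\hat S$ is within $\epsilon=2Q^{-13}$ in Frobenius norm of
$$
S=\pm(1-\alpha)(up^\top+pu^\top).
$$
Rescale $u$ and $p$ to equal lengths, and take their sum and difference. This gives $S=xx^\top-yy^\top$, where $x\perp y$ and the vectors $x\pm y$ span the lines of $u$ and $p$. If the record reports, then $\|x\pm y\|^2\ge\|S\|_F\ge Q^{-2}/2$.

Taking the positive part is projection onto a convex cone, so it does not increase Frobenius distances. Consequently $\|\hat x\hat x^\top-xx^\top\|_F\le2\epsilon$. Choose the sign of $x$ so that $\hat x^\top x\ge0$. Then
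$$
\|\hat x-x\|^2\le\|\hat x-x\|\,\|\hat x+x\|\le\sqrt2\,\|\hat x\hat x^\top-xx^\top\|_F\le3\epsilon .
$$
The same holds for $\hat y$. One report is therefore within $Q^{-4}$ of $u$, and the other is within $Q^{-4}$ of $p$. This proves part 1.

**Step 3: Informative records report.** An informative record has $h_{\ell,j}(z)<-P/Q$. This value changes by at most $P^2Q^{-4}$ before the first checkpoint, and it is positive at the last. So two consecutive windows lie on opposite sides.

The $j$th coordinate of $D_\ell J_\ell\omega$ is $\frac{1+\alpha}2\|\omega\|^2\ge1/(2Q)$, which gives $\|p\|\ge1/(2PQ)$. Also $\|u\|\ge1/P$. Hence $\|S\|_F\ge1/(2P^3Q)\ge2Q^{-2}$, and the record reports. With Step 2, this proves part 3.

**Step 4: Sign and offset.** Suppose $(\ell,j)$ switches. The entry $(\tilde W^+\hat S\,\tilde W^{+\top})_{jj}$ is within $P^2\epsilon$ of $\pm(1-\alpha^2)\|\omega\|^2$, whose magnitude is at least $1/(PQ)$. It is positive exactly when $h_{\ell,j}$ passes from negative to positive, that is, when $\phi(h_{\ell,j})$ increases. The proposed sign is therefore correct.

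Since $h_{\ell,j}$ changes sign between the checkpoints, $|h_{\ell,j}(Y_t)|\le P^2Q^{-4}$. By (8), the offset has error at most $Q^{-3}$. This proves part 2. ∎

## Appendix D. Proof of Theorem 3.4

Fix a regular network that satisfies the conclusions of Lemma B.2. Put $p_0=s_0\sigma/P^2$. Since $\sigma\le P^{-16}$ and $P$ is large,
$$
\pi(\text{bad})\le9P^{13}\sigma^2\le p_0/100 .
$$

**Step 1: Informative records outnumber bad ones.** Apply (3) to $S=\{h_{\ell,j}>0\}$ with $r=s_0\sigma$. By regularity, $\pi(S^r\setminus S)\ge p_0$. Removing the bad states leaves mass at least $0.99p_0$.

In regime (B), the Gaussian part of the displacement up to the last checkpoint has covariance $\sigma^2I_n$. The total drift is at most $P\sigma^2$. So a path started at one of these states is on the positive side at that checkpoint with probability at least $1-\Phi(s_0+P\sigma)>1/4$.

In both regimes, then, a record is informative for a given neuron with probability at least $0.24p_0$. Since $p_0Q\ge s_0P^{14}$, Chernoff bounds show that, except with probability $e^{-P}$:

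- each neuron has at least $p_0Q/5$ informative records;
- at most $p_0Q/50$ records have bad states.

Except with probability $Q^{-2}$, every record whose state is not bad satisfies Lemma C.2. These events are defined through the true functions $h_\ell$, so the same records can be used at every stage. Assume that they all hold.

**Step 2: The columns are recovered.** Suppose inductively that stage $\ell$ receives $h_{\ell+1}(Y_{i,t})$ up to a fixed permutation of coordinates, which we suppress. This is true for $\ell=L$.

Consider a record whose state is not bad. A report within $Q^{-4}$ of a vector that is not grid-like casts no vote. By Lemma C.2(1) and the definition of bad states, the record can vote only if its switching neuron is some $(\ell,j)$. In that case it can vote only for the line of $W_\ell e_j$, by (G1).

By Lemma C.2(3), each of these $d_\ell$ distinct lines receives at least $p_0Q/5$ votes. All other lines together receive at most $2p_0Q/50$. The algorithm therefore keeps exactly the column lines of $W_\ell$. The columns of $QW_\ell$ are primitive, so $\tilde W$ equals $W_\ell$ up to their order and signs.

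**Step 3: The layer is removed exactly.** For each column, the informative records make proposals and outnumber the bad records. By Lemma C.2(2), a strict majority of proposals have the correct sign and an offset within $Q^{-3}$ of $c_j$. After relabeling neurons, $\hat W=W_\ell$ and $\|\hat c-c\|_\infty\le Q^{-3}$.

Every data point $V$ satisfies $(I-W_\ell W_\ell^+)V=(I-W_\ell W_\ell^+)b_\ell$. The vector rounded by the algorithm therefore differs from $b_\ell$ by $W_\ell(\hat c-c)$. Its norm is at most $P^{3/2}Q^{-3}<1/(2Q)$, so $\hat b=b_\ell$.

It follows that $\psi_\ell\circ h_{\ell+1}=h_\ell$ on all of $\mathbb R^n$, up to a permutation. This completes the induction and gives $f\circ g=\Pi h_1$.

**Step 4: Probability and cost.** The excluded events have total probability at most
$$
\frac1{3P}+\frac1Q+e^{-P}+\frac1{Q^2}\le\frac1P.
$$
There are at most $P$ stages. Each computes moments, quantiles and matrix decompositions on $Q^{O(1)}$ numbers. By (G2), each vote needs at most $PQ$ roundings. The total cost is $Q^{O(1)}$. ∎

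## Appendix E. Remaining proofs

**Proof of Proposition 3.5.** Each weight perturbation $E_\ell=W_\ell-\bar W_\ell$ has norm at most $\Lambda^{-10}$. This gives condition (a).

Expand a product $W_\ell D_\ell\cdots D_{k+1}W_k$ according to which factors are perturbations. A term with $r$ perturbations has at most $r+1$ unperturbed blocks. The product therefore has norm at most $\Lambda(1+\Lambda^{-9})^{L+1}\le2\Lambda$. This gives condition (b).

For a diagonal matrix $D$ with entries in $[\alpha,1]$, depending on the input,
$$
h_{\ell+1}-\bar h_{\ell+1}=W_\ell D(h_\ell-\bar h_\ell)+E_\ell\phi(\bar h_\ell)+(b_\ell-\bar b_\ell).
$$
The Gaussian Poincaré inequality gives $\|\bar h_\ell\|_{L^2}\le\Lambda^{3/2}$ for $\ell\le L$. Unrolling the recursion gives
$$
\|h_\ell-\bar h_\ell\|_{L^2}\le L\cdot2\Lambda\cdot2\Lambda^{-17/2}\le\Lambda^{-6}.
$$

Let $H=\bar h_{\ell,j}(Z)$. Gaussian concentration gives $\mathbb EH^4\le\Lambda^5$, and Hölder's inequality gives
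$$
\mathbb E|H|\ge\frac{(\mathbb EH^2)^{3/2}}{(\mathbb EH^4)^{1/2}}\ge\Lambda^{-4}.
$$
Since $H$ is centered, the positive and negative parts of the perturbed pre-activation each have mean at least $\Lambda^{-4}/4$. Its second moment is at most $4\Lambda^2$. By Cauchy–Schwarz, each sign has probability at least $\Lambda^{-10}/64\ge\Lambda^{-11}$. This gives condition (c). ∎

**Proof of Corollary 3.6.** On the success event of Theorem 3.4, $f(X)$ is an injective affine function of $Y$. Least-squares predictions with an intercept are invariant under such maps, so we may work with $Y$.

By Chebyshev's inequality, except with probability $1/P$, the following hold.

- Every patient's mean $\bar Y_i$ is within $Q^{-20}$ of $Z_i$.
- Every patient's mean reward for each arm $a$ is within $Q^{-20}$ of $\theta_a^\top Z_i$.
- The empirical second-moment matrix of $(1,\bar Y_i)$ has smallest eigenvalue at least $1/4$.

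The residuals at the true coefficients $(0,\theta_a)$ are then at most $2Q^{-20}$. Hence the fitted intercept and slope $\hat\theta_a$ have joint Euclidean error at most $4Q^{-20}$.

Let $a^*$ be optimal for the new patient. By the gap condition, a suboptimal arm $a$ can be chosen at round $t$ only if
$$
(\hat\theta_a-\hat\theta_{a^*})^\top\bar\eta_t\ge\Delta_a/2,\qquad\bar\eta_t\sim\mathcal N(0,\sigma_*^2I_n/t).
$$
Since $\|\hat\theta_a-\hat\theta_{a^*}\|\le3$, this has probability at most $\exp(-t\Delta_a^2/(72\sigma_*^2))$. Multiplying by $\Delta_a$ and summing over $t\ge1$ and over arms proves the bound. ∎
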